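# The linearity condition in flexible dimension reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexible dimension reduction applies sliced inverse regression to marginal transformations of the predictors, chosen from an envelope of functions. Its theory assumes that every function in the envelope has a linear regression on the true indices. We show that this assumption is necessary if the population criterion, with a full set of response scores, is to be Fisher consistent for all links. We then determine when it can be met, supposing that the $p$ transformed predictors have a density and that the envelope contains their squares and cubes. We find all index matrices and covariance matrices for which some distribution satisfies the assumption. For each of them we construct a distribution that satisfies it for all marginal functions of the transformed predictors at once. In particular, $d$ indices are possible if and only if $p\ge d+\sqrt{2d}$. For almost every index matrix the threshold is Ledermann's bound from factor analysis, with one exception.

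*Key words:* Fisher consistency; Ledermann bound; Sliced inverse regression; Sufficient dimension reduction.

## 1 Introduction

Inverse regression trades assumptions on the response for assumptions on the predictors. Sliced inverse regression (Li 1991) needs no model for the link, but it requires the predictors to have a linear regression on the true indices. This requirement is well understood. It holds in all directions for elliptical distributions, and characterizes them (Eaton 1986). It holds approximately in most directions for many distributions in high dimension (Hall & Li 1993, Leeb 2013). In particular, it is compatible with every index matrix and every covariance matrix, because the predictors may be normal.

Nonlinear methods differ in this respect. On one hand, no linearity condition is needed when all functions of the predictor vector are allowed (Lee et al. 2013). On the other hand, methods that preserve interpretability work with smaller classes, such as marginal transformations (Wang et al. 2014) or additive functions (Lian & Wang 2016), and for them the question remains.

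Our starting point is Wang & Zhu (2018), who estimate one transformation per predictor, together with the directions, by optimal scoring. Their consistency theorem assumes that each transformation lies in a known finite-dimensional envelope, and that every function in the envelope has a linear regression on the indices. They support the latter condition by reference to Hall & Li (1993), acknowledge that it is restrictive, and leave the general theory open. There are two natural ways to improve their theorem. One is to weaken the condition. The other is to enlarge the envelope, so that it need not be known.

In this paper we determine how far each can go at the population level. The condition cannot be weakened if the link is to remain arbitrary. Whether the envelope can be enlarged depends on an algebraic property of the index matrix and the covariance matrix. If this property fails, no density satisfies the condition once squares and cubes enter the envelope. If it holds, one density satisfies the condition for every envelope. To our knowledge, no earlier result decides when linearity over all marginal functions is possible. Proofs are in the Appendix.

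## 2 Methodology

### 2.1 Optimal scoring and the linearity condition

Let $X=(X_1,\ldots,X_p)^\top$ be the predictors, and let $Z_j=f_{0j}(X_j)$ be their true transformations. Let $B$ be a $p\times d$ matrix of rank $d$, with $1\le d<p$. The model is
$$
Y\perp\!\!\!\perp X\mid U,\qquad U=B^\top Z. \tag{2.1}
$$
By a *design* we mean a distribution of $Z$ with a Lebesgue density, mean zero and a finite covariance matrix $\Sigma$. We do not normalize the variances, since a rescaling of $Z_j$ can be absorbed into the $j$-th row of $B$.

The *envelope* of $X_j$ is a linear space $\mathcal G_j$ of centered square-integrable functions of $X_j$ that contains $Z_j$. The linearity condition of Wang & Zhu (2018) is

**(A1)** $E(g\mid U)$ is linear in $U$ for every $j$ and every $g\in\mathcal G_j$.

Fix a number of slices $K\ge d+1$. Call a response *admissible* if it takes $K$ values with positive probabilities, satisfies (2.1), and satisfies the coverage condition that $\mathrm{cov}\{E(U\mid Y)\}$ is nonsingular. Let $T(Y)\in\mathbb R^{K-1}$ be a full set of scores, with mean zero and identity covariance. It is unique up to an orthogonal transformation. The population criterion of flexible dimension reduction is
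$$
\underset{f_j\in\mathcal G_j,\ \gamma_j\in\mathbb R^{K-1}}{\text{minimize}}\quad E\Big\|T(Y)-\sum_{j=1}^p f_j(X_j)\gamma_j\Big\|^2. \tag{2.2}
$$
We call $\sum_j f_j(X_j)\gamma_j$ the fitted vector.

**Proposition 2.1.** *If (A1) holds, then for every admissible response the minimum in (2.2) is attained, and the components of each optimal fitted vector span the same space as those of $U$. If (A1) fails, there is an admissible response for which no optimal fitted vector is linear in $U$.*

Thus (A1) is equivalent to Fisher consistency of (2.2) for all links.

**Remark 2.1.** Suppose that each envelope contains the centered square of $Z_j$. Then (A1) already excludes the usual designs.

First, $\|E(Z\mid U)\|^2\le E(\|Z\|^2\mid U)$ bounds a positive definite quadratic form in $U$ by an affine function. Hence $U$ must be bounded, and $Z$ cannot be normal.

Second, the $Z_j$ cannot be independent. If they were, the residual $h$ of $Z_j^2$ on $(1,Z_j)$ would be uncorrelated with $U$, so (A1) would give $E(h\mid U)=0$. But $E(hU_i^2)=B_{ji}^2E(h^2)$, which is positive for some $i$ and $j$.

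### 2.2 Designs with additive linearity

We call a design *additively linear* if $E\{h(Z_j)\mid U\}$ is affine in $U$ for every $j$ and every integrable $h(Z_j)$. The affine functions of $U$ form a closed subspace of $L^1$. Additive linearity therefore follows whenever (A1) holds along a sequence of envelopes with dense union. Conversely, it implies (A1) for every envelope when the $f_{0j}$ are one-to-one.

We need some notation. Write
$$
\mathcal V=\{v\in\mathbb R^p:B^\top v=0\},\qquad \mathcal A=\mathrm{span}(\Sigma B),\qquad r=p-d .
$$
Then $\mathbb R^p=\mathcal A\oplus\mathcal V$, and $Z$ splits accordingly as
$$
Z=\mu+W,\qquad \mu=\Sigma B(B^\top\Sigma B)^{-1}U .
$$
The matrices $\Psi=\mathrm{cov}(\mu)$ and $\Omega=\mathrm{cov}(W)=\Sigma-\Psi$ depend only on $B$ and $\Sigma$. Their ranges are $\mathcal A$ and $\mathcal V$.

Products and powers of vectors are taken entrywise. Let $\mathcal V^k$ be the span of all products of $k$ vectors from $\mathcal V$, and define $\mathcal A^k$ similarly. Equivalently, $\mathcal V^k$ is the range of the entrywise power $\Omega^{\circ k}$. Consider two conditions.

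**(C1)** Every nonzero vector in $\mathrm{span}(B)$ has at least three nonzero entries.

**(C2)** $\mathcal A^2\subseteq\mathcal V^2$.

**Theorem 2.1.** *For any $B$ and any positive definite $\Sigma$, the following are equivalent.*

*(a) Some design with covariance $\Sigma$ is additively linear.*

*(b) Some design with covariance $\Sigma$ and finite third moments has $E(Z_j^k\mid U)$ affine in $U$ for all $j$ and $k=1,2,3$.*

*(c) Conditions (C1) and (C2) hold.*

*When they hold, the design in (a) can be chosen with all moments finite.*

So all obstructions come from squares and cubes. We next eliminate $\Sigma$. Let $\mathcal C=(\mathcal V^2)^\perp$, the set of $c$ such that $\sum_jc_jv_j^2=0$ on $\mathcal V$. Let $S$ be the union of the supports of the vectors in $\mathcal C$, and let $\mathcal V_S$ be the projection of $\mathcal V$ on the coordinates in $S$. The set $S$ may be empty.

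**Corollary 2.1.** *Fix $B$. An additively linear design exists for every positive definite $\Sigma$ if and only if $\mathcal V^2=\mathbb R^p$. One exists for some $\Sigma$ if and only if (C1) holds and $\dim\mathcal V_S=|S|/2$.*

**Corollary 2.2.** *(i) Some $p\times d$ matrix $B$ of rank $d$ admits an additively linear design if and only if*
$$
p\ge d+\sqrt{2d}. \tag{2.3}
$$
*(ii) If*
$$
(p-d)^2\ge p+d, \tag{2.4}
$$
*then almost every $B$ admits one for every $\Sigma$. If (2.4) fails and $(p,d)\ne(4,2)$, then almost every $B$ admits none. If $(p,d)=(4,2)$, then almost every $B$ admits one for some, but not all, $\Sigma$.*

By Theorem 2.1, the same thresholds apply to the cubic envelope. Together with Proposition 2.1, this shows that if (2.3) fails and the envelope contains the centered squares and cubes, then every design has a link for which (2.2) is inconsistent. We may delete the zero rows of $B$, so (2.3) is also a lower bound on the number of active predictors. For $d=1,2,3,4$ it requires $3,4,6,7$ of them.

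**Remark 2.2.** Inequality (2.4) is the bound of Ledermann (1937) on the number of factors in factor analysis. The condition $\mathcal V^2=\mathbb R^p$ is the classical rank condition for local identifiability of a factor model with loadings $B$ (Anderson & Rubin 1956, Shapiro 1985). The case $\dim\mathcal V_S=|S|/2$ corresponds to the self-associated point sets of projective geometry (Eisenbud & Popescu 2000).

Our construction prescribes the marginal distributions of a random vector on an affine subspace. For a hyperplane this is the problem of joint mixability (Wang & Wang 2016), and the constraints that we meet are the moment conditions for the Radon transform (Ludwig 1966). What is new here is that the marginals must vary affinely as the subspace is translated.

### 2.3 Spurious directions

When additive linearity is impossible, one may ask how many extra directions are unavoidable. Define
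$$
d^*=\dim\mathrm{span}\big[E\{h(Z_j)\mid U\}:\ 1\le j\le p,\ E|h(Z_j)|<\infty\big]-1 .
$$
This is the rank of the inverse regression of the additive functions on $U$. The span contains the constants and the components of $U$. Hence $d^*\ge d$, with equality exactly for additively linear designs. Put
$$
\kappa=\dim(\mathcal V^2+\mathcal A^2)-\dim\mathcal V^2=\mathrm{rank}(\Omega^{\circ2}+\Psi^{\circ2})-\mathrm{rank}(\Omega^{\circ2}).
$$

**Theorem 2.2.** *(i) If (C1) fails, then $d^*=\infty$ for every design. If (C1) holds, then for every $\Sigma$ some design with covariance $\Sigma$ has $d^*<\infty$.*

*(ii) Every design with covariance $\Sigma$ and with $E(Z\mid U)$ linear in $U$ satisfies $d^*\ge d+\kappa$. If $\mathcal V^3=\mathbb R^p$, some such design attains equality.*

We have not determined the smallest $d^*$ when (C1) holds but $\mathcal V^3\ne\mathbb R^p$.

### 2.4 Prescribing the distribution of the indices

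The designs constructed for Theorem 2.1 concentrate $U$ near $d+1$ points. This is unnecessary when the indices are spread over many predictors. A second construction then allows their distribution to be chosen freely, subject to a bound on its support.

**Theorem 2.3.** *Let $B^\top B=I_d$. Let $F$ be a distribution on $\mathbb R^d$ with a density, mean zero and identity covariance. Put*
$$
\tau=\sup\{|(Bu)_j|:\ u\in\mathrm{supp}(F),\ 1\le j\le p\}.
$$
*If $\tau^2\le1/5$, there is an additively linear design with $\Sigma=I_p$ and $U\sim F$. If $\tau>1$ and the support of $F$ is symmetric about zero, there is none.*

## 3 Examples

**Example 3.1.** In each of the five simulation models of Wang & Zhu (2018), a column of $B$ has at most two nonzero entries, so (C1) fails. With these index matrices, no design satisfies (A1) for an envelope containing the squares and cubes, and $d^*=\infty$. This does not conflict with the good performance reported there. Our results concern exact consistency of (2.2) over all links. They do not bound the bias for a particular link, nor do they apply to other estimators.

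**Example 3.2.** Cubes cannot be omitted from Theorem 2.1(b). Let $M$ be uniform on $(-1,1)$, let $R\mid M\sim N(0,1-M^2)$, and put $Z=(M+R,M-R)^\top$ and $B=(1,1)^\top$. Then $E(Z_j\mid U)=U/2$ and $E(Z_j^2\mid U)=1$, although (C1) fails.

**Example 3.3.** Let $B$ have columns $(\sqrt2,0,1,1)^\top$ and $(0,\sqrt2,1,-1)^\top$, so that (2.3) holds with equality. Condition (C1) holds, and $\mathcal C$ is spanned by $(1,1,-1,-1)^\top$. The form $z_1^2+z_2^2-z_3^2-z_4^2$ also vanishes on $\mathrm{span}(B)$. Hence an additively linear design exists with $\Sigma=I_4$. If $\Sigma=\mathrm{diag}(\sigma^2,1,1,1)$ with $\sigma^2\ne1$, then $\kappa=1$ and none exists.

**Example 3.4.** Let $B=p^{-1/2}(1,\ldots,1)^\top$ with $p\ge15$. By Theorem 2.3, there are uncorrelated predictors with unit variances for which $U$ is uniform on $[-\sqrt3,\sqrt3]$ and (A1) holds for every envelope. By Remark 2.1, they cannot be independent.

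## 4 Appendix

**Proof of Proposition 2.1.** Let $\Pi$ be the $L^2$ projection on the span of the components of $U$. Under (2.1) and (A1), every $g\in\mathcal G_j$ satisfies
$$
E(Tg)=E\{T\,E(g\mid U)\}=E(T\,\Pi g)=E\{(\Pi T)g\}.
$$
Thus $T-\Pi T$ is orthogonal to every fitted vector. Since $\Pi T$ is itself a fitted vector, with $f_j=Z_j$, it is the unique optimal one. Also $\mathrm{cov}\{E(U\mid Y)\}=E(UT^\top)E(TU^\top)$, so the components of $\Pi T$ span a space of dimension $d$.

Now suppose that $R=E(g\mid U)-\Pi g\ne0$ for some $g\in\mathcal G_j$. Let $b_j^\top$ be the $j$-th row of $B$, and let $M$ be a $(K-1)\times d$ matrix of rank $d$. Put $\gamma=Mb_j$ if $b_j\ne0$, and let $\gamma$ be any nonzero vector otherwise. The functions $1,U_1,\ldots,U_d,R$ are linearly independent. Hence there is a bounded $\psi(U)\in\mathbb R^{K-1}$ with
$$
E\psi=0,\qquad \Pi\psi=MU,\qquad E(R\psi)=\gamma .
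$$
Choose $t_1,\ldots,t_K\in\mathbb R^{K-1}$ whose uniform distribution has mean zero and identity covariance. For small $\epsilon>0$, set $P(Y=k\mid X)=\{1+\epsilon t_k^\top\psi(U)\}/K$. Then $T=t_Y$ is a full set of scores and $E(T\mid X)=\epsilon\psi$, so the response is admissible.

The best fitted vector that is linear in $U$ is $\epsilon MU=\sum_l\epsilon Z_lMb_l$. By the choice of $\gamma$, it remains a fitted vector after $sg\gamma$ is added. Since $E\{g(T-\epsilon MU)\}=\epsilon\gamma$, this addition lowers the criterion for small $s>0$. ∎

The remaining proofs use two lemmas. Note that (C1) says that the coordinate functions on $\mathcal V$ are nonzero and pairwise non-proportional.

**Lemma 4.1.** *Under (C1) and (C2), we have $\mathcal V^3=\mathbb R^p$, $\dim\mathcal V_S=|S|/2$ and $\dim\mathcal C\le r/2$.*

**Proof.** Let $J$ be the matrix that acts as the identity on $\mathcal V$ and as minus the identity on $\mathcal A$. Take $c\in\mathcal C$ and put $C=\mathrm{diag}(c)$. By (C2), the form $z^\top Cz$ vanishes on both $\mathcal V$ and $\mathcal A$, so $J^\top CJ=-C$. As $J^2=I$, this gives
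$$
c_jJ_{jk}+c_kJ_{kj}=0\qquad\text{for all }j,k\text{ and all }c\in\mathcal C. \tag{4.1}
$$
If $j\in S$, then (4.1) shows that $J_{jj}=0$, and that $J_{jk}\ne0$ implies $k\in S$ and $J_{kj}\ne0$.

Suppose that $c'\perp\mathcal V^3$ and $c'_j\ne0$. Then $c'v\in\mathcal C$ for all $v\in\mathcal V$, and so $j\in S$ by (C1). Since $J$ is invertible, $J_{jk}\ne0$ for some $k\ne j$. Now (4.1) gives $c'_jJ_{jk}v_j+c'_kJ_{kj}v_k=0$ on $\mathcal V$, contrary to (C1). Hence $\mathcal V^3=\mathbb R^p$.

Join $j,k\in S$ when $J_{jk}\ne0$, and let $S_1,\ldots,S_m$ be the connected components. By (4.1), a vector in $\mathcal C$ is determined by one entry in each component. So $\dim\mathcal C\le m$.

Let $L$ be any union of components. Then $(Jz)_L=J_{LL}z_L$ for all $z$, so $J_{LL}$ is an involution, and its trace is zero. Its two eigenspaces therefore have dimension $|L|/2$. They contain $\mathcal V_L$ and $\mathcal A_L$ respectively, and these two spaces together span $\mathbb R^L$. Hence $\dim\mathcal V_L=|L|/2$.

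In particular, each $|S_i|$ is even, and (C1) excludes $|S_i|=2$. Therefore $r\ge\dim\mathcal V_S=|S|/2\ge2m$. ∎

**Lemma 4.2.** *Suppose that $\mathcal V^k=\mathbb R^p$ for some $k\ge3$. Let $\mathcal F$ be a finite-dimensional space of polynomials on $\mathcal A$ that contains the affine functions and all the functions*
$$
a\mapsto c^\top(a-m)^i,\qquad m\in\mathcal A,\quad c\perp\mathcal V^i,\quad 2\le i<k. \tag{4.2}
$$
*Then there is a design with covariance $\Sigma$, all moments finite and $E(Z\mid U)=\mu$, for which every $E\{h(Z_j)\mid U\}$, regarded as a function of $\mu$, belongs to $\mathcal F$.*

**Proof.** *Step 1: the distribution of $\mu$.* Choose $a_0,\ldots,a_d\in\mathcal A$ whose uniform distribution has mean zero and covariance $\Psi$. They are affinely independent. We can therefore add points $a_{d+1},\ldots,a_N$ so that the evaluations at $a_0,\ldots,a_N$ form a basis of the dual of $\mathcal F$. Let $\lambda_0,\ldots,\lambda_N\in\mathcal F$ be the Lagrange basis, so that $q=\sum_sq(a_s)\lambda_s$ for all $q\in\mathcal F$.

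For small $\eta>0$, put $\mu=(1-\eta^2)^{1/2}a_I+\eta\xi$. Here $I$ is uniform on $\{0,\ldots,d\}$, and $\xi$ is independent of $I$ and uniform on a centered ellipsoid in $\mathcal A$ with covariance $\Psi$. Then $\mu$ has a density on $\mathcal A$, mean zero and covariance $\Psi$. It lies within $O(\eta)$ of one of the $a_s$.

For $m\in\mathcal A$, write
$$
\delta_s=a_s-m,\qquad y_i(m)=\sum_s\lambda_s(m)\delta_s^{\,i},\qquad \omega(m)=\sum_s|\lambda_s(m)|\,\|\delta_s\|^2 .
$$
Interpolating the affine functions gives $\sum_s\lambda_s=1$ and $y_1=0$. Interpolating (4.2) at the point $m$ gives $y_i(m)\in\mathcal V^i$ for $2\le i<k$. The function $\omega$ is continuous and vanishes at each $a_s$. Hence $\omega(\mu)\to0$ uniformly as $\eta\to0$.

*Step 2: differential operators.* For $2\le i\le k$, choose a basis of $\mathcal V^i$ consisting of products $v^{(1)}\cdots v^{(i)}$ of vectors in $\mathcal V$. Map each basis vector to the operator $\partial_{v^{(1)}}\cdots\partial_{v^{(i)}}$ on functions on $\mathcal V$. Extend this linearly to a map $y\mapsto D_i(y)$.

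Let $\rho(w)\propto\exp\{-(1+|w|^2)^{1/2}\}$ be a density on $\mathcal V$, where $|\cdot|$ is a Euclidean norm to be chosen in Step 4. Each derivative of $\rho$ is bounded by a constant times $\rho$, and $\rho(w-v)\le e^{|v|}\rho(w)$.

Let $M_j$ map an integrable function on $\mathcal V$ to its marginal in the coordinate $w_j$. This coordinate is not identically zero, because $\mathcal V^k=\mathbb R^p$. Put $\nu_j=M_j\rho$. Then $M_j\{\rho(\cdot-v)\}=\nu_j(\cdot-v_j)$ for $v\in\mathcal V$. Differentiating in $v$ gives
$$
M_j\big[\{D_i(y)\rho\}(\cdot-v)\big]=y_j\,\nu_j^{(i)}(\cdot-v_j). \tag{4.3}
$$

*Step 3: the conditional density of $W$.* Let $e_l$ be the $l$-th unit vector, which lies in $\mathcal V^k$. Choose $u^{(l)}\in\mathcal V$ with $l$-th entry one. Define
$$
\begin{aligned}
\rho_m=\rho&+\sum_{i=2}^{k-1}\frac{(-1)^i}{i!}D_i\{y_i(m)\}\rho\\
&+\sum_{s=0}^N\sum_{l=1}^p\lambda_s(m)\frac{(-\delta_{sl})^k}{(k-1)!}\int_0^1(1-t)^{k-1}\{D_k(e_l)\rho\}(\cdot-t\delta_{sl}u^{(l)})\,dt .
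\end{aligned}
$$
By (4.3), only the terms with $l=j$ in the last sum contribute to $M_j\rho_m$. Taylor's formula with integral remainder then gives
$$
M_j\rho_m=\sum_s\lambda_s(m)\,\nu_j(\cdot-\delta_{sj}). \tag{4.4}
$$
All correction terms are derivatives of order at least two. So $\rho_m$ has integral one and mean zero.

Only the term $i=2$ changes the second moments. It adds a matrix $\Gamma(m)$ that is linear in $y_2(m)$, has range in $\mathcal V$, and does not depend on $\rho$. This is because $\int ww^\top\partial_v\partial_{v'}\rho=vv'^\top+v'v^\top$.

*Step 4: positivity and covariance.* As $\eta\to0$, the matrix $\Omega-E\Gamma(\mu)$ tends to $\Omega$. For small $\eta$ it is positive definite on $\mathcal V$, and we choose $|\cdot|$ so that it is the covariance of $\rho$. These norms converge as $\eta\to0$. The bounds in Step 2 therefore give $|\rho_m-\rho|\le C\omega(m)\rho$ on the support of $\mu$, with $C$ independent of $\eta$. Fix $\eta$ so small that $\rho/2\le\rho_m\le2\rho$ there.

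Given $\mu=m$, draw $W$ from $\rho_m$, and put $Z=\mu+W$. Then $Z$ has a density, all moments, mean zero and covariance $\Psi+\Omega=\Sigma$. Also $U=B^\top\mu$ is an invertible linear function of $\mu$, and $E(Z\mid U)=\mu$.

By (4.4), the conditional density of $Z_j$ is
$$
\sum_s\lambda_s(\mu)\,\nu_j(\cdot-a_{sj}).
$$
Each $\nu_j(\cdot-a_{sj})$ is bounded by a multiple of the density of $Z_j$. Hence $E\{h(Z_j)\mid U\}$ is a linear combination of the $\lambda_s(\mu)$ for every integrable $h(Z_j)$. ∎

**Proof of Theorem 2.2.** (i) Suppose that (C1) fails. After relabeling, $\mathrm{span}(B)$ contains a nonzero vector $(b_1,b_2,0,\ldots,0)^\top$. Then $L=b_1Z_1+b_2Z_2$ is a function of $U$ and has a density. Put
$$
\phi_t=E(e^{\mathrm itb_1Z_1}\mid U),\qquad \chi_t=E(e^{-\mathrm itb_2Z_2}\mid U),
$$
so that $\phi_t=e^{\mathrm itL}\chi_t$.

Fix $n$, and let $t_l=2^{-l}t$ for $l=1,\ldots,n$. Since $\chi_t\to1$ in $L^1$ as $t\to0$, we can choose $t>0$ so that $\prod_l\chi_{t_l}\ne0$ with positive probability. For each $I\subseteq\{1,\ldots,n\}$,
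$$
\prod_{l\in I}\phi_{t_l}\prod_{l\notin I}\chi_{t_l}=\exp\Big(\mathrm iL\sum_{l\in I}t_l\Big)\prod_{l=1}^n\chi_{t_l}.
$$
The $2^n$ frequencies are distinct, and a nontrivial exponential sum has only countably many zeros. These $2^n$ random variables are therefore linearly independent.

If $d^*$ were finite, they would all be homogeneous polynomials of degree $n$ in $d^*+1$ fixed functions. This would give $2^n\le(n+1)^{d^*}$ for all $n$, which is false.

Now suppose that (C1) holds. For each $l\ne j$ there is $v\in\mathcal V$ with $v_j=1$ and $v_l=0$. A product of such vectors equals $e_j$, so $\mathcal V^k=\mathbb R^p$ for all $k\ge p-1$. Apply Lemma 4.2 with $k=\max(3,p-1)$, taking for $\mathcal F$ all polynomials of degree less than $k$.

(ii) If $E(Z\mid U)$ is linear, it equals $\mu$. Then $E(Z^2\mid U)=\mu^2+E(W^2\mid U)$. As $W^2\in\mathcal V^2$, we obtain
$$
\sum_jc_jE(Z_j^2\mid U)=c^\top\mu^2\qquad\text{for all }c\in\mathcal C. \tag{4.5}
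$$
The form $a\mapsto c^\top a^2$ vanishes on $\mathcal A$ exactly when $c\perp\mathcal A^2$. As $c$ ranges over $\mathcal C$, these forms therefore make up a space of dimension $\kappa$.

Let $\mathcal F$ be the sum of this space and the affine functions. Its dimension is $1+d+\kappa$. Since $\mu$ has a density on $\mathcal A$, (4.5) gives $d^*\ge d+\kappa$. If $\mathcal V^3=\mathbb R^p$, then $\mathcal F$ satisfies the assumptions of Lemma 4.2 with $k=3$, and the resulting design has $d^*\le d+\kappa$. ∎

**Proof of Theorem 2.1.** Condition (C2) means that $\kappa=0$. So (a) implies (c) by Theorem 2.2.

Under (c), Lemma 4.1 gives $\mathcal V^3=\mathbb R^p$. By (C2), the functions (4.2) with $i=2$ are affine. Lemma 4.2, with $k=3$ and $\mathcal F$ the affine functions, now gives (a) and (b), with all moments finite.

It remains to show that (b) implies (c). Under (b), equation (4.5) makes $c^\top\mu^2$ affine for each $c\in\mathcal C$. This quadratic form must then vanish on $\mathcal A$, which is (C2).

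Suppose that (C1) fails, with $(b_1,b_2,0,\ldots,0)^\top$ as above. Put $s=b_1\mu_1$, $t=b_2\mu_2$ and $R=b_1W_1=-b_2W_2$. The vector $(b_1^2,-b_2^2,0,\ldots,0)^\top$ lies in $\mathcal C$, so $s^2=t^2$ as polynomials on $\mathcal A$. Since $s+t=b_1Z_1+b_2Z_2$ is not zero, it follows that $s=t\ne0$.

By (b), the function $\alpha=E\{(b_1Z_1)^2\mid U\}=s^2+E(R^2\mid U)$ is affine. Therefore
$$
E\{(b_1Z_1)^3+(b_2Z_2)^3\mid U\}=2s^3+6sE(R^2\mid U)=6s\alpha-4s^3 .
$$
This polynomial has degree three, which contradicts (b). ∎

**Proof of Corollary 2.1.** Every complement $\mathcal A$ of $\mathcal V$ equals $\mathrm{span}(\Sigma B)$ for some positive definite $\Sigma$. One may take the sum of the orthogonal projections on $\mathcal A$ and on $\mathcal V$.

Every $z\notin\mathcal V$ lies in some complement of $\mathcal V$. Hence (C2) holds for all $\Sigma$ only if $z^2\in\mathcal V^2$ for all $z$, that is, only if $\mathcal V^2=\mathbb R^p$. Conversely, $\mathcal V^2=\mathbb R^p$ gives (C2). It also gives (C1), because a failure of (C1) produces a nonzero vector in $\mathcal C$, as in the preceding proof.

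In the second assertion, necessity follows from Theorem 2.1 and Lemma 4.1. For sufficiency, choose $c\in\mathcal C$ with support $S$, and put $\Delta=\mathrm{diag}\{\mathrm{sign}(c_j):j\in S\}$. If $v,v'\in\mathcal V_S$ and $v'=\Delta v$, then
$$
0=\sum_{j\in S}c_jv_jv'_j=\sum_{j\in S}|c_j|v_j^2,
$$
so $v=0$. Since $\dim\mathcal V_S=|S|/2$, we get $\mathbb R^S=\mathcal V_S\oplus\Delta\mathcal V_S$.

The space $\{z:z_S\in\Delta\mathcal V_S\}$ therefore contains a complement $\mathcal A$ of $\mathcal V$. For each $a\in\mathcal A$ there is $v\in\mathcal V$ with $a_S^2=v_S^2$. Thus $a^2\perp\mathcal C$, and (C2) holds. ∎

**Proof of Corollary 2.2.** (i) If an additively linear design exists, Lemma 4.1 gives
$$
p=\dim\mathcal V^2+\dim\mathcal C\le \frac{r(r+1)}2+\frac r2 .
$$
This says that $2d\le r^2$, which is (2.3).

Conversely, assume $2d\le r^2$, and put $N=r(r+1)/2$. List the following linear forms in $w\in\mathbb R^r$, in this order:
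$$
w_a\ \ (1\le a\le r),\qquad w_a+w_b\ \ (a<b),\qquad w_{2i-1}-w_{2i}\ \ (1\le i\le\lfloor r/2\rfloor).
$$
There are at least $p$ of them. Let $\ell_1,\ldots,\ell_p$ be the first $p$, and choose $B$ so that
$$
\mathcal V=\{(\ell_1(w),\ldots,\ell_p(w))^\top:w\in\mathbb R^r\}. \tag{4.6}
$$
The forms are pairwise non-proportional, so (C1) holds. The squares of the first $N$ forms in the list are a basis of the quadratic forms. If $p\le N$, then $\mathcal C=0$. Otherwise $\mathcal C$ has dimension $m=p-N$, and is spanned by the coefficient vectors of the identities
$$
(w_{2i-1}+w_{2i})^2+(w_{2i-1}-w_{2i})^2=2w_{2i-1}^2+2w_{2i}^2,\qquad i=1,\ldots,m .
$$
Then $|S|=4m$ and $\dim\mathcal V_S=2m$. In both cases Corollary 2.1 applies.

(ii) Inequality (2.4) says that $p\le N$. Represent $\mathcal V$ as in (4.6), now with arbitrary forms. For almost every $\mathcal V$, any $\min(p,N)$ of the squares $\ell_j^2$ are linearly independent. Indeed, dependence is an algebraic condition, and the list above shows that it is not an identity.

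If $p\le N$, this gives $\mathcal V^2=\mathbb R^p$. If $p>N$, it gives $S=\{1,\ldots,p\}$, and Corollary 2.1 then requires $p=2r$. Together with $p>N$, this leaves only $(p,d)=(2,1)$ and $(4,2)$. Condition (C1) always fails in the first case and almost always holds in the second. In the second case $\dim\mathcal V^2\le3$, so not every $\Sigma$ is possible. ∎

**Proof of Theorem 2.3.** Here $\mu=BU$. For an additively linear design, $\mu_j^2\le E(Z_j^2\mid U)=1+\gamma^\top U$ for some $\gamma$, and this inequality extends to the support of $F$. Averaging it at $u$ and $-u$ gives $(Bu)_j^2\le1$. This proves the second assertion.

For the first, we introduce two families of centered distributions, indexed by $m\in[-\tau,\tau]$. Let $\mathcal E$ be standard exponential, and let $\sigma$ be an independent random sign with mean $m/\tau$. Write $P_m^0$ for the distribution of $\tau\sigma\mathcal E-m$, and $P_m^1$ for that of $m(1-\mathcal E)$. Their characteristic functions are
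$$
\frac{(1+\mathrm imt)e^{-\mathrm imt}}{1+\tau^2t^2}\qquad\text{and}\qquad\frac{e^{\mathrm imt}}{1+\mathrm imt}.
$$
Thus the translate of $P_m^0$ by $m$ is affine in $m$, and the convolution $P_m^0*P_m^1$ does not depend on $m$. Both variances are at most $2\tau^2$.

Let $Q=I_p-BB^\top$. Then $Q_{kk}=1-E\mu_k^2\ge4/5$. Put $v^{(k)}=Qe_k/Q_{kk}\in\mathcal V$. Its $k$-th entry is one, and its other entries $w_{kj}=Q_{jk}/Q_{kk}$ satisfy
$$
\sum_{j\ne k}w_{kj}^2=(1-Q_{kk})/Q_{kk}\le1/4 .
$$
A *path* is a sequence $\pi=(k_0,\ldots,k_n)$ of indices, with $n\ge0$, in which consecutive terms differ. Its weight is $w_\pi=\prod_{i=1}^nw_{k_{i-1}k_i}$. The last display gives $\sum_\pi w_\pi^2<\infty$.

Draw $U$ from $F$. Given $U$, draw independent variables $\xi_\pi$, from $P^0_{\mu_{k_0}}$ if $n$ is even and from $P^1_{\mu_{k_0}}$ if $n$ is odd. Define
$$
\zeta_k=\sum_{\pi\text{ ending at }k}w_\pi\xi_\pi,\qquad W'=\sum_k\zeta_kv^{(k)} .
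$$
Given $U$, these series converge unconditionally in $L^2$. Write $\pi j$ for the path $\pi$ extended by $j$. Then
$$
\mu_j+W'_j=(\mu_j+\xi_{(j)})+\sum_{\pi\text{ not ending at }j}w_{\pi j}(\xi_\pi+\xi_{\pi j}). \tag{4.7}
$$
No variable appears twice on the right. The conditional distribution of the first term is affine in $\mu_j$, and that of each $\xi_\pi+\xi_{\pi j}$ is free of $U$. Hence the conditional distribution of (4.7) is affine in $U$.

It remains to adjust the covariance. We have $\mathrm{cov}(W')=Q\,\mathrm{diag}(s_k)\,Q$, where
$$
s_k=\frac{\mathrm{var}(\zeta_k)}{Q_{kk}^2}\le2\tau^2x_k,\qquad x_k=\frac1{Q_{kk}^2}\sum_{\pi\text{ ending at }k}w_\pi^2 .
$$
Splitting off the last step of each path gives $Q_{jj}^2x_j=1+\sum_{k\ne j}Q_{jk}^2x_k$. At an index where $x_j$ is largest, this implies $Q_{jj}(2Q_{jj}-1)x_j\le1$. So $x_k\le25/12$ and $s_k\le5/6$ for all $k$.

Let $G\sim N(0,I_p)$ be independent of the other variables, and put
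$$
Z=BU+W'+Q\,\mathrm{diag}\{(1-s_k)^{1/2}\}\,G .
$$
Then $B^\top Z=U$, $E(Z)=0$ and $\mathrm{cov}(Z)=I_p$. The last term is nondegenerate on $\mathcal V$, so $Z$ has a density. Adding this independent term keeps each conditional marginal distribution affine in $U$. The design is therefore additively linear. ∎
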